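# What Interpolators Must Store to Express Little: Optimal Decompositions of Excess Risk, with and without Modal Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Nikolaou (2026) bounds the excess risk of a learner from both sides by its *expressed information*, the entropy of its prediction at a fresh input, plus a *modal-bias* term. The bounds are loose for more than two classes, and the modal-bias term is left uncontrolled. We address both points.

First, for any number of classes, we determine the exact range of excess risk given the expressed information and the modal prediction. Second, for interpolators we remove the modal-bias term. Its place is taken by the information that the model stores beyond the minimum its expression requires, with an optimal coefficient that vanishes with the expression. Third, we find the largest possible risk of an interpolator that stores $s$ nats per example and expresses $v$ nats. For $v<s$ it is at most $s/\ln(s/v)$, and this bound can converge to the Bayes risk $R^*>0$.

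Finally, under a mild margin condition, we show that the least storage per example of an interpolator with excess risk $\delta$ is $R^*\ln(R^*/\delta)+C_P+o(1)$, with an explicit constant $C_P$.

## 1 Introduction

A learner that reproduces noisy training labels may still approach the Bayes risk (Bartlett et al., 2020), or it may stay a fixed distance above it. These outcomes are known as benign and tempered overfitting (Mallinar et al., 2022).

Nikolaou (2026) distinguishes them through the law of the prediction at a fresh input $x$ under retraining. Let $V(x)$ be the entropy of this law, $m(x)$ its mode, and $b(x)$ the Bayes class. In nats, the main theorem of that paper (Theorem 9) bounds the expected excess risk $\mathcal E$ as follows:

$$
\mathbb E\big[\gamma\,\phi_K^{-1}(V)\mathbf 1\{m=b\}\big]+\tfrac12\mathbb E\big[\gamma\mathbf 1\{m\ne b\}\big]
\;\le\;\mathcal E\;\le\;
\frac{\mathbb E[\Delta V]}{2\ln2}+\mathbb E\big[\Delta\mathbf 1\{m\ne b\}\big].
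\tag{1}
$$

Here $\gamma$ and $\Delta$ are the smallest and largest costs of a wrong class, and $\phi_K$ is Fano's function for $K$ classes. The terms containing $\mathbf 1\{m\neq b\}$ are the modal bias. This result leaves two questions open.

- **(Q1)** *Which excess risks are actually compatible with given $V$ and $m$?*
- **(Q2)** *Can an information quantity take the place of modal bias?* The upper bound in (1) is useful only if the learner's typical prediction is already known to be right.

**Earlier attempts.** The natural candidate for (Q2) is the mutual information $I(W;S)$ between the trained model and the sample of size $n$. With $s=I(W;S)/n$, an interpolator has expected risk at most $1-e^{-s}$ (Manoj and Srebro, 2023; Harel et al., 2024). This bound can establish tempered overfitting, but we will see that it tends to $1$ for benign interpolators of noisy labels. Nikolaou shows that the label part of $I(W;S)$ is the same for all interpolators, and so does not use it to distinguish them.

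**Our approach in one paragraph.** Storage and expression constrain each other. A learner that rarely predicts class $y$ at $x$, yet always fits the training example $(x,y)$, must record something about where that example lies. The cost is $\ln(1/q_y(x))$ nats, where $q_y(x)$ is the probability of that prediction. A wrong mode therefore raises storage, because the most frequent label becomes expensive to fit. The less the learner expresses, the larger this increase is. We use it to bound the modal bias.

**A running example.** Table 1 shows the effect on a binary task with Bayes risk $0.15$, defined in Section 2.

*Table 1. Nats stored per example by an interpolator with the given excess risk (Proposition 3 and Theorem 8).*

| Excess risk | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|
| About the labels, given the inputs | 0.41 | 0.41 | 0.41 | 0.41 |
| About the whole sample, at least | 0.41 | 0.62 | 0.96 | 2.00 |

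**Contributions.**

1. **The optimal form of (1)** (Theorem 1). We give the exact range of $\mathcal E$ for every $K$. Interpolators attain every point of it.
2. **A decomposition without modal bias** (Theorem 4). For interpolators, surplus storage replaces modal bias, with the best possible coefficient.
3. **The optimal risk bound from storage and expression** (Theorem 5). It strictly improves on $1-e^{-s}$ whenever the mean expression is below the binary entropy of $e^{-s}$.
4. **The price of benign overfitting** (Theorem 8 and Proposition 9). We determine it up to $o(1)$ per example. On smooth problems, a learner that does not know the distribution attains the leading term.

**Roadmap.** Section 2 sets up notation. Sections 3 and 4 answer (Q1) and (Q2), and Section 5 applies the answers to benign overfitting. Sections 6 and 7 cover related work and limitations. The proofs are in the appendices.

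## 2 Setting, notation and a running example

**Data and Bayes classifier.** Let $(X,Y)\sim P$ on $\mathcal X\times[K]$, with $\mathcal X$ standard Borel and $K\ge2$. Write $\eta_k(x)=\mathbb P(Y=k\mid X=x)$, and let $b(x)$ be a most probable class. The risk of a classifier is $R(f)=\mathbb P(f(X)\ne Y)$, and $R^*=R(b)$. Define

$$
c_k=\eta_b-\eta_k,\qquad \gamma=\min_{k\ne b}c_k,\qquad \Delta=\max_kc_k .
$$

We often omit the argument $x$. Expectations of such functions are taken over a fresh input.

Our inequalities place no restriction on $P_X$. Our constructions take $P_X$ atomless. This is the natural case, since an atom with a noisy label makes almost-sure interpolation impossible for $n\ge2$.

**Information measures.** Logarithms are natural. We write $H$ for entropy, $h$ for binary entropy, and $h^{-1}$ for its inverse with values in $[0,\frac12]$. Fano's function is $\phi_K(t)=h(t)+t\ln(K-1)$. The cross-entropy is $\mathrm{CE}(\eta,p)=\sum_k\eta_k\ln(1/p_k)$. A *kernel* is a measurable map from $\mathcal X$ to probability vectors on $[K]$.

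**Learners.** A learner maps a sample $S=((X_i,Y_i))_{i\le n}\sim P^n$ and an independent seed to a model $W$, which defines a classifier $f_W$. It *interpolates* if almost surely $f_W(X_i)=Y_i$ for all $i$. Its prediction law and expressed information are

$$
q_k(x)=\mathbb P(f_W(x)=k),\qquad V(x)=H(q(x)).
$$

A *modal prediction* $m(x)$ is any measurable choice of a largest coordinate of $q(x)$. We summarize a learner by

$$
r=\mathbb E R(f_W),\qquad \mathcal E=r-R^*=\mathbb E\langle c,q\rangle,\qquad v=\mathbb EV,\qquad s=\tfrac1nI(W;S).
$$

We call $s$ the *total storage*. Nikolaou uses "storage" for its label part, $I(W;Y^n\mid X^n)$, which equals $nH(Y\mid X)$ for every interpolator. A sequence of interpolators is *benign* if $\mathcal E\to0$.

**Example (running example).** We use Nikolaou's example with a continuous nuisance feature. The input consists of $Z$, uniform on $\{0,\dots,7\}$, and an independent uniform number in $[0,1]$. The label is $\mathbf 1\{Z\ge4\}$, flipped with probability $0.2$ for even $Z$ and $0.1$ for odd $Z$. Then $R^*=0.15$ and $H(Y\mid X)\approx0.413$.

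## 3 The exact range of excess risk

To answer (Q1), we must optimize a linear cost over the probability vectors with a given entropy and a given mode. This set is not convex, but the optimizers lie on one explicit path.

### 3.1 The extremal path

Fix $a\in\mathbb R^K$ and a class $m$. List the classes as $k_1=m,k_2,\dots,k_K$, with $a_{k_2}\ge\dots\ge a_{k_K}$. Let $w^j$ be uniform on $\{k_1,\dots,k_j\}$. Put $\tau=\max_j\langle a,w^j\rangle$, and let $j^*$ be the largest maximizer. Define

$$
\tilde a_{k_i}=\begin{cases}\tau,&i\le j^*,\\ a_{k_i},&i>j^*,\end{cases}
\qquad\qquad
g^\beta_k=\frac{e^{\beta\tilde a_k}}{\sum_le^{\beta\tilde a_l}}.
$$

The path first follows the segments $w^1\to w^2\to\dots\to w^{j^*}$. If $j^*<K$, it continues along $g^\beta$ as $\beta$ decreases from $\infty$ to $0$.

Entropy increases strictly and continuously along the path, from $0$ to $\ln K$. Let $p[a,m,u]$ be the point with entropy $u$, and set

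$$
L_m(u)=\big\langle c,\;p[-c,m,u]\big\rangle,\qquad U_m(u)=\big\langle c,\;p[c,m,u]\big\rangle .
$$

Both depend on $x$ through $c=c(x)$.

### 3.2 The optimal decomposition

**Theorem 1 (Exact range of excess risk).**

(a) *At every $x$, the numbers $L_m(u)$ and $U_m(u)$ are the minimum and maximum of $\langle c,p\rangle$ over probability vectors $p$ with entropy $u$ and with $m$ as a mode. Hence every learner satisfies*
$$
\mathbb E\,L_m(V)\;\le\;\mathcal E\;\le\;\mathbb E\,U_m(V).\tag{2}
$$

(b) *Let $P_X$ be atomless. Fix $n$ and measurable functions $m:\mathcal X\to[K]$ and $V:\mathcal X\to[0,\ln K]$. Every number in the interval (2) is the excess risk of an interpolator with expressed information $V$ and modal prediction $m$.*

In plain terms, no bound that uses only $P$, $m$ and $V$ can improve on (2). In particular (2) implies (1), which comes from pointwise bounds on the same two extreme values.

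The gain can be arbitrarily large.

- At an input with a wrong mode, both ends of (2) tend to $c_m$ as $V\to0$, whereas (1) leaves the interval $[\gamma/2,\Delta]$.
- At an input with a correct mode and $V\le\ln2$, we have $U_b(V)=\Delta h^{-1}(V)$. As $V\to0$, this is smaller than the term in (1) by a factor of order $\ln(1/V)$.

For instance, let $\eta\equiv(0.6,0.3,0.1)$, $m\equiv2$ and $V\equiv h(0.05)$. Then (1) gives $\mathcal E\in[0.150,0.572]$, while the exact range is $[0.285,0.310]$. For $K=2$ the two ends of (2) coincide, and we recover Nikolaou's binary identity.

### 3.3 A single trained model

The accompanying bound for one training run also has an optimal form.

**Proposition 2 (A single trained model).** *For every learner, every $K$ and every $\delta\in(0,\frac12)$, with probability at least $1-\delta$,*
$$
|R(f_W)-R(m)|\le\frac{\mathbb E[\Delta V]}{h(\delta)}.
$$
*The factor $1/h(\delta)$ cannot be reduced.*

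Proposition S6 of Nikolaou (2026) is the one-sided binary statement with factor $1/(2\delta\ln2)$. Our factor is smaller by order $\ln(1/\delta)$.

## 4 Storage in place of modal bias

Theorem 1 shows that expression alone cannot bound excess risk, since an interpolator can have $V=0$ and any mode. We now bring in total storage.

### 4.1 What a prediction law costs

**Proposition 3 (Storage of a prediction law).**

(a) *Every interpolator satisfies*
$$
s\;\ge\;\mathbb E\,\mathrm{CE}(\eta,q)=H(Y\mid X)+\mathbb E\,\mathrm{KL}(\eta\|q).
$$

(b) *Let $P_X$ be atomless, and let $p$ be a kernel with $\mathbb E\,\mathrm{CE}(\eta,p)<\infty$. For every $n$ and $\varepsilon>0$, some interpolator has*
$$
s\le\mathbb E\,\mathrm{CE}(\eta,p)+\varepsilon,\qquad \sup_x\|q(x)-p(x)\|_{\rm TV}\le\varepsilon .
$$

The term $H(Y\mid X)$ is the label part of storage. The divergence term has to be paid in information about the inputs. The proposition adapts arguments of Manoj and Srebro (2023) and is related to space bounds for membership testing (Section 6).

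### 4.2 The decomposition without modal bias

Let
$$
\sigma(x,u)=\min\{\mathrm{CE}(\eta(x),p):H(p)=u\}.
$$
By Proposition 3, an interpolator with expressed information $V$ must store at least $\mathbb E\,\sigma(X,V(X))$ nats per example. For $s<\infty$, define its *surplus storage* as
$$
\rho=s-\mathbb E\,\sigma(X,V(X))\;\ge\;0 .
$$
This depends on the learner only through $s$ and $V$. For $u>0$, put
$$
\pi_u=h^{-1}(\min\{u,\ln2\}),\qquad \omega(u)=\frac{1-2\pi_u}{\ln\big((1-\pi_u)/\pi_u\big)},
$$
with $\omega(u)=\frac12$ when $\pi_u=\frac12$. We always have $\omega(u)\le\frac12$, and $\omega(u)\le1/\ln(1/u)$ for $u<1$.

**Theorem 4 (Decomposition without modal bias).** *For every $K$, every interpolator with $s<\infty$ and every $u>0$,*
$$
\mathbb E\,L_b(V)\;\le\;\mathcal E\;\le\;\mathbb E\,U_b(V)+\omega(u)\,\rho+\mathbb P\big(V(X)>u\big).\tag{3}
$$
*In particular,*
$$
\mathbb E\big[\gamma\,\phi_K^{-1}(V)\big]\;\le\;\mathcal E\;\le\;\frac{\mathbb E[\Delta V]}{2\ln2}+\frac\rho2.\tag{4}
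$$
*For no $u$ and no $n$ can $\omega(u)$ be replaced in (3) by a smaller constant, even when $K=2$.*

The modal prediction appears nowhere in (3) or (4). An interpolator with little surplus obeys, up to a small error, the bounds that it would obey if its mode were correct everywhere. When expression is small, even a large surplus is harmless, because its coefficient $\omega$ tends to zero.

### 4.3 The best distribution-free bound

The surplus $\rho$ depends on $\eta$. We next ask what follows from the two numbers $s$ and $v$ alone.

For $\bar s,\bar v\in(0,\infty)$, let $t$ be the largest number in $(0,e^{-\bar s}]$ with $h(t)/\ln(1/t)\le\bar v/\bar s$, and define
$$
\Phi(\bar s,\bar v)=\bar s\,\frac{1-t}{\ln(1/t)} .
$$

**Theorem 5 (Optimal risk bound from storage and expression).** *For every $n\geq1$ and $K\ge2$, the supremum of $r$ over all distributions and all interpolators with $s\le\bar s$ and $v\le\bar v$ equals $\Phi(\bar s,\bar v)$. In particular, every interpolator with $0<v<s<\infty$ satisfies*
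$$
r\;\le\;\Phi(s,v)\;\le\;\frac{s}{\ln(s/v)}.\tag{5}
$$

If $v\ge h(e^{-s})$, then $\Phi(s,v)=1-e^{-s}$. So the bound of Manoj and Srebro is the best possible in terms of $s$ alone. For every smaller $v$, the bound $\Phi$ is strictly better. Proposition 9 gives a learner for which $1-e^{-s}\to1$ while (5) tends to $R^*$.

### 4.4 Interpolators with infinite storage

A model that retains real-valued inputs exactly has $s=\infty$. For such models, functional conditional mutual information (Steinke and Zakynthinou, 2020; Harutyunyan et al., 2021) can replace modal bias.

Draw an $n\times2$ array $\tilde Z$ of independent examples and an independent uniform selector $J\in\{0,1\}^n$. Train on entry $J_i$ of each row $i$, and let $F$ be the array of predictions at all $2n$ inputs. Put $\kappa=I(F;J\mid\tilde Z)/n$, which is at most $\ln2$.

**Proposition 6 (A two-sided formula for every interpolator).** *Every interpolator satisfies*
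$$
\big|\kappa-(2r-r^2)\ln2\big|\le(1+\ln2)\,v .
$$
*If $\gamma>0$ almost surely, a sequence of interpolators is therefore benign if and only if $v\to0$ and $\kappa\to R^*(2-R^*)\ln2$.*

## 5 The price of benign overfitting

We now apply Section 4 to the benign and tempered regimes.

**Corollary 7 (Two regimes).** *Every interpolator with $s<\infty$ satisfies:*

(a) $\;\big|r-(1-\mathbb E\|\eta\|_2^2)\big|\le\sqrt{(s-H(Y\mid X))/2}$;

(b) $\;\mathcal E\le v+\sqrt v+2\rho/\ln(1/v)$, *if $0<v<1$.*

By (a), an interpolator that stores little more than the labels has nearly the risk $1-\mathbb E\|\eta\|_2^2$. This is the limiting nearest-neighbour risk of Cover and Hart (1967). By (b), vanishing expression implies benign overfitting as long as $\rho=o(\ln(1/v))$.

The next theorem says how much must be stored to approach the Bayes risk.

**Theorem 8 (Least storage at a given excess risk).** *Suppose that $R^*>0$ and $\mathbb E\ln(1/\gamma)<\infty$. Let*
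$$
C_P=\mathbb E\sum_{k\ne b}\eta_k\ln\frac{c_k}{\eta_k},
$$
*which is finite. Every interpolator satisfies*
$$
s\;\ge\;R^*\ln\frac{R^*}{\mathcal E}+C_P .
$$
*If $P_X$ is atomless, the infimum of $s$ over interpolators with $\mathcal E\le\delta$ is $R^*\ln(R^*/\delta)+C_P+o(1)$ as $\delta\to0$, uniformly in $n$.*

Under these assumptions, benign overfitting requires $I(W;S)$ to grow faster than $n$. In the running example $C_P\approx0.214$, and each tenfold reduction of a small excess risk costs a further $0.345$ nats per example.

The learner that attains Theorem 8 depends on $P$. On smooth problems the leading term can be attained without this knowledge.

**Proposition 9 (A storage-optimal benign interpolator).** *Let $X$ have a density bounded by $M$ on $[0,1]^d$, and let each $\eta_k$ be $\beta$-Hölder with $0<\beta\le1$. Suppose that $R^*>0$ and that $\mathbb P(\gamma\le t)\le Ct^\alpha$ for all $t>0$, where $\alpha>0$. Put $a_0=\beta/(2\beta+d)$ and fix $a\in(0,a_0]$.*

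*There are interpolators, depending only on $n,K,d,\beta,M$ and $a$, with*
$$
\mathcal E=O(n^{-a}),\qquad I(W;S)=aR^*\,n\ln n+O(n).
$$
*Every sequence of interpolators with $\mathcal E=O(n^{-a})$ stores at least $aR^*n\ln n-O(n)$ nats. If $a\le a_0\alpha/(1+\alpha)$, the constructed interpolators also satisfy*
$$
\frac{s}{\ln(s/v)}=R^*+O\Big(\frac1{\ln n}\Big).
$$

## 6 Connections to existing work

**Expressed information.** The quantity $V$, the decomposition (1) and the identity for label storage are due to Nikolaou (2026), building on bias–variance decompositions such as that of Domingos (2000). The label part of storage is indeed constant across interpolators. Section 5 shows that the remaining part is not: if it is $o(n)$, the risk tends to the nearest-neighbour limit, and it must be superlinear for benign overfitting.

**Entropy and error probability.** When $m=b$ and all wrong classes have the same cost, Theorem 1(a) reduces to Fano's inequality and its sharp reverse (Kovalevsky, 1968; Tebbe and Dwyer, 1968; Feder and Merhav, 1994). The polygon through uniform distributions comes from that work. The curved part of our path combines the Gibbs variational principle with the pooling idea of isotonic regression. Theorem 1 covers arbitrary costs and an arbitrary prescribed mode.

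**Short interpolators.** The closest work to Section 4 is that of Manoj and Srebro (2023), extended to threshold networks by Harel et al. (2024). Besides $r\le1-e^{-s}$, they show that shortest interpolators have limiting risk $2R^*(1-R^*)$ under constant binary noise. They also note that memorizing the noisy inputs is benign but needs a longer description.

We take from them the per-example variational argument (see also Bu et al., 2019) and the idea of interpolating with a biased random hash. We regard the binary, constant-noise case of Proposition 3(a), and its immediate consequences, as theirs. What we add is the interaction with expression, which gives Theorems 4 and 5, and the sharp storage cost for general multiclass noise.

**Membership testing.** A filter with false-positive rate $\delta$ needs about $\ln(1/\delta)$ nats per key (Carter et al., 1978). Guo and Li (2026) extend this to a rate–distortion theorem, in which the cost is a divergence between the outputs on keys and on non-keys. Proposition 3 is a supervised counterpart with input-dependent laws. The leading term of Theorem 8 is the cost of a filter for the roughly $nR^*$ noisy examples.

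**Conditional mutual information.** Haghifam et al. (2022) and Wang and Mao (2023) give mutual informations between losses and selectors that equal the risk of an interpolator, up to normalization. So it was known that some supersample quantities determine risk. Proposition 6 concerns the ordinary functional CMI, conditional on the supersample, and bounds the error by the expression. The form $(2r-r^2)\ln2$ is foreshadowed by Nikolaou's calculation of a plug-in CMI estimate from one pair of fits.

## 7 Discussion and conclusion

**Summary.** Theorem 1 is the best possible decomposition of excess risk in terms of expression and the modal prediction. For interpolators, Theorems 4 and 5 dispense with the modal prediction by using total storage.

**Limitations and directions for future work.**

- *Estimation.* Unlike $V$, the quantities $s$, $\rho$ and $\kappa$ cannot be computed from predictions on unlabelled inputs. Our results do not give a new label-free selection rule.
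- *Large surplus.* The upper bounds of Theorems 4 and 5 are uninformative for models that keep far more about their inputs than they need. Theorem 1 and Proposition 6 still apply to such models.
- *Specific learners.* The interpolators that attain our bounds are built for that purpose. We do not determine the surplus of forests or quantized networks.

**Conclusion.** To keep memorized noise out of its predictions, an interpolator must store where that noise occurred. The amount it stores, compared with the amount it expresses, bounds its risk.

---

# Appendices

We use three elementary facts.

- **(E1)** $H(p)\ge h(p_k)$ for every $k$, by the grouping property.
- **(E2)** If $0\le t\le\min\{1-\max_kp_k,\frac12\}$, then $H(p)\ge h(t)$. This follows from (E1) if $\max_kp_k\ge\frac12$, and otherwise from $H(p)\ge-\ln\max_kp_k\geq\ln 2$.
- **(E3)** $h(t)\ge2\ln2\cdot\min\{t,1-t\}$ by concavity, and $h(t)\ge2t(1-t)$ because $\ln(1/z)\ge1-z$.

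If $P_X$ is atomless, fix a measurable $\varphi:\mathcal X\to[0,1)$ with $\varphi(X)$ uniform. For a kernel $p$, let $I^p_1(x),\dots,I^p_K(x)$ be the consecutive intervals of lengths $p_1(x),\dots,p_K(x)$ that partition $[0,1)$.

## A Proofs for Section 3

### Proof of Theorem 1

**The path.** Write $A_j=\langle a,w^j\rangle$. If $j^*\ge2$, then
$$
a_{k_{j^*}}=j^*A_{j^*}-(j^*-1)A_{j^*-1}\ge\tau .
$$
If $j^*<K$, then $A_{j^*+1}<\tau$ gives $a_{k_{j^*+1}}<\tau$. By the ordering of the classes,
$$
a_{k_i}\ge\tau\quad(2\le i\le j^*),\qquad a_{k_i}<\tau\quad(i>j^*).\tag{6}
$$
It follows that $A_1\le\dots\le A_{j^*}$, that $m$ is a mode of every $g^\beta$, and that $g^\beta\to w^{j^*}$ as $\beta\to\infty$.

On any segment $w^j\to w^{j+1}$, entropy is strictly concave and is largest at the final endpoint, so it is strictly increasing. If $j^*<K$, then $\frac{d}{d\beta}H(g^\beta)=-\beta\operatorname{Var}_{g^\beta}(\tilde a)<0$ for $\beta>0$. Hence $p[a,m,u]$ is well defined. With ties in the ordering broken by index, it is a Borel function of its arguments.

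**Part (a).** Let $p$ have mode $m$ and entropy $u$. We show that $\langle a,p\rangle\le\langle a,p[a,m,u]\rangle$. Taking $a=c$ and $a=-c$ then proves the claim.

*Case $u\ge\ln j^*$.* Since $\sum_{i\le j^*}(a_{k_i}-\tau)=0$, (6) gives
$$
\langle a-\tilde a,p\rangle=\sum_{i=2}^{j^*}(a_{k_i}-\tau)(p_{k_i}-p_m)\le0 .
$$
Equality holds when $p$ is replaced by any $g^\beta$.

If $u=\ln j^*$, we obtain $\langle a,p\rangle\le\max_k\tilde a_k=\tau=\langle a,w^{j^*}\rangle$. If $u=\ln K$, then $p$ is uniform and there is nothing to prove. Otherwise $p[a,m,u]=g^\beta$ with $0<\beta<\infty$. Since $H(p)=H(g^\beta)$,
$$
0\le\mathrm{KL}(p\|g^\beta)=\beta\langle\tilde a,g^\beta-p\rangle .
$$
Therefore $\langle a,p\rangle\le\langle\tilde a,p\rangle\le\langle\tilde a,g^\beta\rangle=\langle a,g^\beta\rangle$.

*Case $u<\ln j^*$.* Consider the polytope
$$
\Big\{p'\in\mathbb R^K:\ \sum_kp'_k=1,\quad \langle a,p'\rangle=\langle a,p\rangle,\quad 0\le p'_k\le p'_m\ \ (k\ne m)\Big\}.
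$$
It contains $p$, and entropy is concave, so some vertex $p'$ has $H(p')\le u$. At a vertex at least $K-2$ of the inequalities are tight. Since $p'_m>0$, each $k\neq m$ accounts for at most one of them. So at most one coordinate of $p'$ lies strictly between $0$ and $p'_m$.

Rearrange the coordinates other than $m$ in decreasing order along $k_2,\dots,k_K$. This preserves entropy and does not decrease $\langle a,\cdot\rangle$. The resulting vector $p''$ lies on the polygon $w^1\to\dots\to w^K$. Since $H(p'')\le u$, it comes no later on this polygon than $p[a,m,u]$. The function $\langle a,\cdot\rangle$ is nondecreasing along the polygon up to $w^{j^*}$, so
$$
\langle a,p\rangle\le\langle a,p''\rangle\le\langle a,p[a,m,u]\rangle .
$$

**Part (b).** For $t\in[0,1]$, let the kernel $p^t$ equal $p[c,m,V]$ on $\{\varphi<t\}$ and $p[-c,m,V]$ elsewhere. The learner draws one uniform $\xi\in[0,1)$. At a training input it returns the training label. At any other $x$ it returns the class $k$ with $\xi\in I_k^{p^t}(x)$.

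The training inputs are almost surely distinct, so this learner interpolates. Each fixed $x$ is almost surely not a training input, so $q=p^t$. Its excess risk is continuous in $t$, and equals the two ends of (2) at $t=0$ and $t=1$. ∎

### Proof of Proposition 2

Let $D=\int\Delta\,\mathbf 1\{f_W\ne m\}\,dP_X$, so that $|R(f_W)-R(m)|\le D$. Put $z=\mathbb E[\Delta V]/h(\delta)$ and suppose that $\mathbb P(D>z)>\delta$. Define
$$
\zeta=\frac{\delta\,\mathbf 1\{D>z\}}{\mathbb P(D>z)}\in[0,1],\qquad t(x)=\mathbb E\big[\zeta\,\mathbf 1\{f_W(x)\ne m(x)\}\big].
$$
Then $t(x)\le\min\{\delta,1-q_m(x)\}$. By (E2) and concavity, $V\ge h(t)\ge t\,h(\delta)/\delta$. Fubini's theorem gives
$$
\mathbb E[\Delta V]\ge\frac{h(\delta)}\delta\,\mathbb E[\zeta D]>z\,h(\delta),
$$
which contradicts the choice of $z$.

For optimality, take $\mathbb E\Delta>0$ and $\delta<\delta'<\frac12$. With probability $\delta'$, let the learner predict a costliest class at every input. Otherwise let it predict $b$. Then $m=b$ and $\mathbb E[\Delta V]=h(\delta')\mathbb E\Delta$. The deviation equals $\mathbb E[\Delta V]/h(\delta')$ with probability $\delta'>\delta$. Let $\delta'\downarrow\delta$. ∎

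## B Proofs for Section 4

### Proof of Proposition 3(a)

For $\varepsilon>0$, define the bounded function
$$
g(w,x,y)=\ln\Big(\varepsilon+\frac{\mathbf 1\{f_w(x)=y\}}{q_y(x)+\varepsilon}\Big).
$$
If $(X,Y)$ is independent of $W$, then $\mathbb E\,e^{g(W,X,Y)}\le1+\varepsilon$. At a training example the indicator equals one. The Donsker–Varadhan inequality therefore gives
$$
I(W;X_i,Y_i)\ge\mathbb E\ln\frac1{q_Y(X)+\varepsilon}-\ln(1+\varepsilon).
$$
As $\varepsilon\downarrow0$, the right side tends to $\mathbb E\,\mathrm{CE}(\eta,q)$ by monotone convergence. The examples are independent, so $I(W;S)\ge\sum_iI(W;X_i,Y_i)$. ∎

Part (b) follows from the next lemma with $G$ constant.

**Lemma S1 (Planting the sample).** *Let $\varphi:\mathcal X\to[0,1)$ be measurable, and suppose that $\varphi(X)$ has a density bounded by $M$. Let $G=G(S)$ take finitely many values, each of which indexes a kernel $p^G$. Assume that $p^G_{Y_i}(X_i)>0$ almost surely for all $i$. For every $\varepsilon>0$ there is an interpolator with*
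$$
I(W;S)\le H(G)+\sum_{i=1}^n\mathbb E\ln\frac1{p^G_{Y_i}(X_i)}+\varepsilon,
\qquad
\sup_x\big\|q(x)-\mathbb E\,p^G(x)\big\|_{\rm TV}\le\varepsilon .
$$
*It is constructed from $n,\varepsilon,M,\varphi$, the map $G$ and the kernels alone.*

*Proof.* The cells of level $\ell$ are the preimages under $\varphi$ of the $2^\ell$ dyadic intervals of length $2^{-\ell}$. Fix $\ell_0$, and let $\ell^*$ be the first level $\ell\ge\ell_0$ at which the training inputs lie in distinct cells.

For $\ell\ge\ell_0$ we have $\mathbb P(\ell^*>\ell)\le\binom n2M2^{-\ell}$. Hence $\mu:=\mathbb E(\ell^*-\ell_0)\le n^2M2^{-\ell_0}$. The geometric law maximizes entropy for a given mean, so
$$
H(\ell^*)\le(1+\mu)\ln(1+\mu)-\mu\ln\mu\longrightarrow0\qquad(\ell_0\to\infty).
$$

Given $S$, draw independent numbers $\xi_C$, one for each cell $C$ of level $\ell^*$. If $C$ contains $X_i$, draw $\xi_C$ uniformly from $I^{p^G}_{Y_i}(X_i)$. Otherwise draw it uniformly from $[0,1)$. The model is $W=(G,\ell^*,(\xi_C)_C)$. At $x\in C$ it predicts the class $k$ with $\xi_C\in I^{p^G}_k(x)$. It interpolates by construction.

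Let $Q$ be the law under which $G$ and $\ell^*$ are independent with their true marginals, and all the $\xi_C$ are independent and uniform on $[0,1)$. Then
$$
I(W;S)\le\mathbb E\,\mathrm{KL}(P_{W\mid S}\|Q)=H(G)+H(\ell^*)+\sum_i\mathbb E\ln\frac1{p^G_{Y_i}(X_i)} .
$$

Finally, fix $x$. With probability at least $1-nM2^{-\ell_0}$, its cell of level $\ell_0$ contains no training input. On this event, the law of $f_W(x)$ given $S$ is $p^G(x)$. Both claims follow by taking $\ell_0$ large. ∎

### Proof of Theorem 4

**The coefficient.** For $0<t<\frac12$, let $\Lambda(t)=(1-2t)/\ln\frac{1-t}t$, and put $\Lambda(\frac12)=\frac12$. With $z=1-2t$ we have $\Lambda(t)=z/(2\operatorname{artanh}z)$. So $\Lambda$ is increasing, and $\omega(u)=\Lambda(\pi_u)\le\frac12$.

For $0<t\le\frac12$ we also have $-\ln(1-t)\le2t\ln2\le2t\ln(1/t)$, which rearranges to $\Lambda(t)\le1/\ln(1/t)$. By (E3), $\pi_u\le u$. Hence $\omega(u)\le1/\ln(1/u)$ for $u<1$.

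**Exchanging the mode with the Bayes class.** By Proposition 3(a), $\mathrm{CE}(\eta,q)$ is integrable. Since $\eta_b>0$, it follows that $q_b>0$ almost everywhere.

Let $\tilde q$ be $q$ with coordinates $m$ and $b$ exchanged. It has mode $b$ and entropy $V$, and
$$
\langle c,q\rangle=\langle c,\tilde q\rangle+c_m(q_m-q_b),\qquad
\mathrm{CE}(\eta,q)=\mathrm{CE}(\eta,\tilde q)+c_m\ln\frac{q_m}{q_b}.
$$
By the first identity and Theorem 1(a),
$$
L_b(V)\le\langle c,q\rangle\le U_b(V)+c_m(q_m-q_b).\tag{7}
$$
This proves the lower bound in (3). By definition, $\mathrm{CE}(\eta,\tilde q)\ge\sigma(x,V)$. The second identity and Proposition 3(a) therefore give
$$
\rho\ge\mathbb E\Big[c_m\ln\frac{q_m}{q_b}\Big].\tag{8}
$$

**Comparing the two remainders.** Put $t=q_b/(q_m+q_b)\in(0,\frac12]$. Since $q_m+q_b\le1$ when $m\neq b$, at such inputs we have $q_m\le1-t$ and
$$
q_m-q_b\le1-2t=\Lambda(t)\ln\frac{q_m}{q_b}.
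$$
By (E2), $V\ge h(t)$ there, so $t\le\pi_u$ whenever $V\le u$. Inputs with $m=b$ contribute nothing, and $c_m(q_m-q_b)\le1$ always. Thus, almost everywhere,
$$
c_m(q_m-q_b)\le\omega(u)\,c_m\ln\frac{q_m}{q_b}+\mathbf 1\{V>u\}.
$$
Taking expectations and using (7) and (8) proves (3).

**The simplified form.** Take $u=\ln K$. A vector $p$ with mode $b$ satisfies $\gamma(1-p_b)\le\langle c,p\rangle\le\Delta(1-p_b)$. It also satisfies the classical bounds
$$
\phi_K^{-1}(H(p))\le1-p_b\le \frac{H(p)}{2\ln2}
$$
(Feder and Merhav, 1994; Nikolaou, 2026, Lemma S4), where $\phi_K$ is inverted on $[0,1-1/K]$. These give (4).

**Optimality.** Take $K=2$, an atomless $P_X$, and $\mathbb E\gamma>0$. Fix $0<t<\pi_u$, and let the kernel $p$ put mass $t$ on $b(x)$ at every $x$. Apply Proposition 3(b) and let $\varepsilon\to0$.

Then $V\to h(t)<u$ uniformly, so the last term of (3) is eventually zero. The two parts of Proposition 3 give $s\to\mathbb E\,\mathrm{CE}(\eta,p)$. For $K=2$, the minimum defining $\sigma$ is attained by the vector with mode $b$. Therefore
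$$
\rho\to\mathbb E\gamma\cdot\ln\frac{1-t}t,\qquad \mathcal E-\mathbb E\,U_b(V)\to\mathbb E\gamma\cdot(1-2t).
$$
Any valid coefficient is thus at least $\Lambda(t)$. Let $t\uparrow\pi_u$. ∎

### Proof of Theorem 5

For $0<z<1$, define
$$
A(z)=\frac{\ln(1/z)}{1-z},\qquad B(z)=\frac{h(z)}{1-z},\qquad \lambda(z)=\frac{1/z-1}{\ln(1/z)}-1 .
$$
The function $\lambda$ is positive and strictly decreasing, because $(e^y-1)/y$ exceeds one and increases for $y>0$. Differentiation gives
$$
B'(z)=\frac{\ln(1/z)}{(1-z)^2}>0,\qquad A'(z)=-\lambda(z)B'(z)<0 .
$$
So $B/A=h(z)/\ln(1/z)$ increases continuously from $0$ to $\infty$. The number $t$ in the definition of $\Phi$ therefore exists, and $\Phi=\bar s/A(t)$.

**Upper bound.** Let $T=q_Y(X)$ for a fresh example. By Proposition 3(a) and (E1),
$$
r=\mathbb E(1-T),\qquad \mathbb E\ln(1/T)\le\bar s,\qquad \mathbb E\,h(T)\le\bar v .
$$
In particular $T>0$ almost surely. If $t=e^{-\bar s}$, Jensen's inequality gives $r\le1-e^{-\bar s}=\Phi$.

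Otherwise $B(t)/A(t)=\bar v/\bar s$. The derivative of $A+\lambda(t)B$ at $z$ is $B'(z)(\lambda(t)-\lambda(z))$, so this function is smallest at $z=t$. Hence, for every $T\in(0,1]$,
$$
(1-T)\big(A(t)+\lambda(t)B(t)\big)\le\ln(1/T)+\lambda(t)h(T).
$$
Taking expectations,
$$
r\le\frac{\bar s+\lambda(t)\bar v}{A(t)+\lambda(t)B(t)}=\frac{\bar s}{A(t)}=\Phi .
$$
In both cases $t\le h(t)/\ln(1/t)\le\bar v/\bar s$, which gives (5).

**Attainment.** Let $X$ be uniform on $[0,1]$ and let $Y=1$. Choose $0<\mu<\bar s/\ln(1/t)$, and note that $\bar s/\ln(1/t)\le1$. Let $p=(t,1-t,0,\dots,0)$ on $[0,\mu]$ and $p=(1,0,\dots,0)$ elsewhere.

This kernel has mean cross-entropy $\mu\ln(1/t)<\bar s$, mean entropy $\mu h(t)<\bar v$, and risk $\mu(1-t)$. By Proposition 3(b) and the uniform continuity of entropy, there are interpolators that satisfy both constraints and have risk arbitrarily close to $\mu(1-t)$. Let $\mu\uparrow\bar s/\ln(1/t)$. ∎

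### Proof of Proposition 6

**Reduction to one row.** Let $\tilde Z_i=(Z_{i0},Z_{i1})$ and $F_i$ denote the rows of $\tilde Z$ and $F$. Put $\kappa_i=I(F_i;J_i\mid\tilde Z_i)$. Since $H(J\mid F,\tilde Z)\le\sum_iH(J_i\mid F_i,\tilde Z_i)$, we have $n\kappa\ge\sum_i\kappa_i$. In the other direction,
$$
n\kappa\le\sum_iH(F_i\mid\tilde Z_i)=\sum_i\big(\kappa_i+H(F_i\mid J_i,\tilde Z_i)\big).
$$
Given $(J_i,\tilde Z_i)$, the prediction at the training entry is known. The other entry is a fresh example, so the entropy of its prediction given its input is $v$. Thus $H(F_i\mid J_i,\tilde Z_i)\le v$, and
$$
0\le\kappa-\frac1n\sum_i\kappa_i\le v.\tag{9}
$$

**A formula for one row.** Fix $i$. Let $T_j$ be the probability that entry $j$ is classified correctly, given $\tilde Z_i$ and $J_i=1-j$. A misclassified entry reveals $J_i$. Given $\tilde Z_i$, both entries are correct with probability $(T_0+T_1)/2$, and in that case $J_i=1$ with probability $T_0/(T_0+T_1)$. So
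$$
\kappa_i=\ln2-\mathbb E\,\psi(T_0,T_1),\qquad \psi(y,z)=\frac{y+z}2\,h\Big(\frac y{y+z}\Big),
$$
with $\psi(0,0)=0$. On $[0,1]^2$,
$$
yz\ln2\le\psi(y,z)\le yz\ln2+\tfrac12\big(h(y)+h(z)\big).\tag{10}
$$
The left inequality follows from (E3), which gives $\psi\ge\min\{y,z\}\ln2$. The right inequality is equivalent to
$$
(y+z)\ln(y+z)+(1-y)\ln(1-y)+(1-z)\ln(1-z)-2yz\ln2\le0 .
$$
This holds because the left side is convex in each variable separately and vanishes at the four corners.

**Decoupling.** Let $t_j=\mathbb E[T_j\mid Z_{ij}]$, which equals $q_y(x)$ when $Z_{ij}=(x,y)$. The variables $t_0,t_1$ are independent with mean $1-r$. Jensen's inequality and (E1) give $\mathbb E\,h(T_j)\le\mathbb E\,h(t_j)\le v$.

Since $|T_j-t_j|\le T_j(1-t_j)+(1-T_j)t_j$, (E3) gives
$$
\mathbb E|T_j-t_j|\le2\,\mathbb E\,t_j(1-t_j)\le v .
$$
Using $\mathbb E(T_j-t_j)=0$, we obtain
$$
\big|\mathbb E\,T_0T_1-(1-r)^2\big|
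=\Big|\mathbb E\big[(T_0-t_0)(T_1-\tfrac12)+(t_0-\tfrac12)(T_1-t_1)\big]\Big|\le v .
$$
With (10), this places $\kappa_i-(2r-r^2)\ln2$ in $[-(1+\ln2)v,\;v\ln2]$. Now (9) gives the stated inequality.

If $\gamma>0$ almost surely, then $\mathcal E\to0$ implies $v\to0$ (Nikolaou, 2026, Corollary 10). The equivalence follows, because $2r-r^2$ is continuous and strictly increasing on $[0,1]$. ∎

## C Proofs for Section 5

### Proof of Corollary 7

(a) We have $r=1-\mathbb E\langle\eta,q\rangle$. By Pinsker's inequality,
$$
|\langle\eta,q-\eta\rangle|\le\|q-\eta\|_{\rm TV}\le\sqrt{\mathrm{KL}(\eta\|q)/2}.
$$
Apply Jensen's inequality and Proposition 3(a).

(b) Take $u=\sqrt v$ in (3). Then $\omega(u)\le2/\ln(1/v)$, and Markov's inequality gives $\mathbb P(V>u)\le\sqrt v$. Finally, $U_b(V)\le\Delta V/(2\ln2)\le V$. ∎

### Proof of Theorem 8

The constant $C_P$ is finite because $\gamma\le c_k\le1$ for $k\neq b$, and $z\ln z$ is bounded on $[0,1]$. Note that $\mathbb E\sum_{k\ne b}\eta_k=R^*$ and $\mathbb E\sum_{k\ne b}c_kq_k=\mathcal E$. Proposition 3(a) and the log-sum inequality give
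$$
s\ge\mathbb E\sum_{k\ne b}\eta_k\ln\frac1{q_k}
=C_P+\mathbb E\sum_{k\ne b}\eta_k\ln\frac{\eta_k}{c_kq_k}
\ge C_P+R^*\ln\frac{R^*}{\mathcal E}.
$$

For attainment, let $\theta=\delta/R^*\le1$. Put $p_k=\theta\eta_k/(\theta+c_k)$ for $k\ne b$, and give the remaining mass to $b$. Then $p_b\ge\eta_b\ge1/K$ and $\mathbb E\langle c,p\rangle<\theta R^*=\delta$. Moreover,
$$
\mathbb E\,\mathrm{CE}(\eta,p)=R^*\ln\frac1\theta+C_P
+\mathbb E\sum_{k\ne b}\eta_k\ln\Big(1+\frac\theta{c_k}\Big)+\mathbb E\Big[\eta_b\ln\frac1{p_b}\Big].
$$
The last two integrands tend to zero as $\theta\to0$. They are bounded by $\ln(2/\gamma)$ and $\ln K$, respectively, so their expectations tend to zero. Neither depends on $n$. Apply Proposition 3(b) with $\varepsilon<\delta-\mathbb E\langle c,p\rangle$. ∎

### Proof of Proposition 9

**The base classifier.** Divide $[0,1]^d$ into $N^d$ equal cubes, where $N=\lceil n^{1/(2\beta+d)}\rceil$. Let $G$ minimize the training error among the $K^{N^d}$ classifiers that are constant on each cube, with ties broken by a fixed rule.

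By Hölder continuity, the classifier that uses the Bayes class of each cube's centre has excess risk $O(N^{-\beta})$. By Hoeffding's inequality and a union bound, the expected largest gap between training error and risk over the class is $O(\sqrt{N^d/n})$. Both quantities are $O(n^{-a_0})$. Hence the expected training error and the expected risk of $G$ are at most $R^*+O(n^{-a_0})$. Also $H(G)\le N^d\ln K=o(n)$.

**The interpolator.** For $n\ge2$, put $\theta=n^{-a}$ and
$$
p^G_k(x)=(1-\theta)\mathbf 1\{k=G(x)\}+\theta/K .
$$
Apply Lemma S1 with $\varepsilon=1/n$ and with $\varphi$ the first coordinate modulo one. The resulting interpolator has $\mathcal E\le O(n^{-a_0})+\theta+\varepsilon=O(n^{-a})$, and
$$
s\le\big(R^*+O(n^{-a_0})\big)\ln\frac K\theta+\ln\frac1{1-\theta}+o(1)=aR^*\ln n+O(1).
$$

The margin condition implies $\mathbb E\ln(1/\gamma)<\infty$. So Theorem 8 gives $s\ge aR^*\ln n-O(1)$ for every sequence of interpolators with $\mathcal E=O(n^{-a})$, including this one.

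**The risk bound.** For a fresh input and any $t>0$,
$$
\mathbb P\big(G(X)\ne b(X)\big)\le Ct^\alpha+\frac{\mathbb ER(G)-R^*}{t}.
$$
With $t=n^{-a_0/(1+\alpha)}$, the right side is $O(n^{-a_0\alpha/(1+\alpha)})$. If $a\le a_0\alpha/(1+\alpha)$, it follows that $\mathbb E(1-q_b)=O(n^{-a})$. Fano's inequality and the concavity of $\phi_K$ then give
$$
v\le\phi_K\big(\mathbb E(1-q_b)\big)=O(n^{-a}\ln n).
$$
Here $v>0$, since $v=0$ and $R^*>0$ would force $s=\infty$ by Proposition 3(a). As $s=aR^*\ln n+O(1)$, we obtain $\ln(s/v)\ge a\ln n-O(1)$. Together with (5),
$$
R^*\le r\le\frac s{\ln(s/v)}\le R^*+O\Big(\frac1{\ln n}\Big).\qquad∎
$$
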